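# A Short Proof of the Convex Hull Description for the Intersection of Two Mixing Sets with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two mixing sets that share their binary variables and two continuous variables. One set constrains the sum of the continuous variables, and the other constrains their difference. Under nonnegativity and ordering assumptions on the data, Liu, Kılınç-Karzan and Küçükyavuz showed that the convex hull of the intersection is described by mixing inequalities, generalized mixing inequalities and bounds. We give a short, constructive proof of this theorem that relies on no other polyhedral result. After one sort, three of the inequalities decide whether a point within the bounds belongs to the convex hull, and a path with three segments provides the convex combination.

**Keywords:** mixing inequalities; convex hull; two-sided chance constraints; separation

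## 1. Introduction

Let $m\ge 1$, $\Omega=\{1,\dots,m\}$, $\mathbf w,\mathbf v\in\mathbb R^m$ and $u_d\ge 0$. We study the set $\mathcal P$ of points $(y_p,y_d,\mathbf z)$ that satisfy

$$y_p+y_d+w_jz_j\ge w_j,\qquad j\in\Omega,\tag{1a}$$

$$y_p-y_d+(v_j+u_d)z_j\ge v_j,\qquad j\in\Omega,\tag{1b}$$

$$y_p\ge 0,\qquad 0\le y_d\le u_d,\tag{1c}$$

$$\mathbf z\in\{0,1\}^m.\tag{1d}$$

We make the following assumption throughout.

**Assumption A1.** $0\le v_j\le w_j\le v_j+2u_d$ for all $j\in\Omega$.

This covers the setting of Liu, Kılınç-Karzan and Küçükyavuz [6], who introduced $\mathcal P$. In particular, it holds whenever $0\le v_j\le w_j\le u_d$ for all $j\in\Omega$.

Each of (1a) and (1b) has the structure of a mixing set. The convex hull of a single mixing set is given by the mixing, or star, inequalities of Günlük and Pochet [4] and Atamtürk et al. [1]. For $\mathcal P$ these are not enough. The main result of [6], its Theorem 3.1, states that one more class, the generalized mixing inequalities, completes the description. We know of two earlier proofs.

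Liu et al. [6] fix a linear objective and find an inequality that is tight at all of its optimal solutions. This takes a series of lemmas on the structure of those solutions and a case analysis on the cost of $y_d$.

Kılınç-Karzan, Küçükyavuz and Lee [5, Theorem 6.1] derive the result from a general theory based on submodularity. Theirs is the simplest earlier proof known to us, and the work closest to this paper. They change variables and relax $\mathcal P$ to a joint mixing set with a linking constraint. To convexify the relaxation [5, Theorem 5.1], they use Lovász's description of submodular epigraphs [7], Edmonds' characterization of the extreme points of extended polymatroids [3], and a result on several simultaneous submodular constraints that is proved with Farkas' lemma [5, Proposition 2]. They then restore the bounds on $y_d$ and analyze the extreme points that this creates. Related recent work connects mixing sets to $L^\natural$-convexity [10] and to bounding boxes [9].

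Our proof uses no submodularity, duality or analysis of extreme points. We sort the $\mathbf z$-coordinates of a given point, form four averages of feasible points, and join the averages by a path. Each segment of the path lies on the boundary of one inequality, and this forces the given point into the convex hull.

Several ingredients come from earlier work. The decomposition of a sorted vector into nested binary vectors is the one behind the Lovász extension [3, 7], and the link between that theory and mixing inequalities is due to [5]. The feasible points that we average are those called $A(\cdot)$, $B(\cdot)$, $C(\cdot)$ and $D$ in [6]. Proving completeness by constructing convex combinations is also an established strategy; see [2, 11]. Our contribution is the path argument, which handles the three classes of inequalities and the bounds on $y_d$ in a single step.

Section 2 recalls how $\mathcal P$ arises. Section 3 states the inequalities and proves the convex hull theorem. Section 4 discusses separation, and Section 5 concludes.

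**Notation.** We write $(t)_+=\max\{t,0\}$, and we take the maximum over an empty set to be $0$. A *sequence* is a nonempty ordered list of distinct elements of $\Omega$.

## 2. Connection to Two-Sided Chance Constraints

Mixing sets appear in chance-constrained programs with finitely many scenarios [8]. Suppose that scenario $j$ requires $|\mathbf d^\top\mathbf x-h_j|\le\mathbf p^\top\mathbf x-q_j$, and that $z_j=1$ allows this requirement to fail. Set $y_p=\mathbf p^\top\mathbf x$, $y_d=\mathbf d^\top\mathbf x$, $w_j=q_j+h_j$ and $v_j=q_j-h_j$. Under the bounds (1c), the scenario constraints are modeled by (1a) and (1b); see [6].

Indeed, for $z_j=1$ these two constraints read $y_p+y_d\ge0$ and $y_p-y_d\ge-u_d$, and both follow from (1c). We record this for later use.

**Observation 2.1.** *Let $\mathbf z\in\{0,1\}^m$. Then $(y_p,y_d,\mathbf z)\in\mathcal P$ if and only if (1c) holds and*

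$$y_p+y_d\ge w_j\quad\text{and}\quad y_p-y_d\ge v_j\qquad\text{for every } j \text{ with } z_j=0.$$

*In particular, $\mathcal P$, and hence $\operatorname{conv}(\mathcal P)$, is closed under increasing $y_p$.*

## 3. Structure of the Set $\mathcal P$

### 3.1 Valid Inequalities

Let $S=\{s_1\to\cdots\to s_\eta\}$ and $T=\{t_1\to\cdots\to t_\rho\}$ be sequences with $w_{s_1}\ge\cdots\ge w_{s_\eta}$ and $v_{t_1}\ge\cdots\ge v_{t_\rho}$. The *mixing inequalities* are

$$y_p+y_d+\sum_{j=1}^{\eta}(w_{s_j}-w_{s_{j+1}})z_{s_j}\ge w_{s_1},\tag{2}$$

$$y_p-y_d+\sum_{j=1}^{\rho}(v_{t_j}-v_{t_{j+1}})z_{t_j}\ge v_{t_1},\tag{3}$$

where $w_{s_{\eta+1}}:=0$ and $v_{t_{\rho+1}}:=-u_d$.

For any sequence $\Pi=\{\pi_1\to\cdots\to\pi_\tau\}$ and any $\mathbf a\in\mathbb R^m_+$, define the tail maxima $\bar a_{\Pi,j}:=\max\{a_{\pi_i}: j<i\le\tau\}$ for $j=0,\dots,\tau$. The *generalized mixing inequality* for $\Pi$ is

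$$2y_p+\sum_{j=1}^{\tau}\Big((w_{\pi_j}-\bar w_{\Pi,j})_++(v_{\pi_j}-\bar v_{\Pi,j})_+\Big)z_{\pi_j}\ge\bar w_{\Pi,0}+\bar v_{\Pi,0}.\tag{4}$$

Inequalities (2)–(4) are numbered (9)–(11) in [6]. In terms of

$$L_\Pi(\mathbf a,\mathbf z):=\bar a_{\Pi,0}-\sum_{j=1}^{\tau}(a_{\pi_j}-\bar a_{\Pi,j})_+\,z_{\pi_j},$$

they read, respectively,

$$y_p+y_d\ge L_S(\mathbf w,\mathbf z),\qquad y_p-y_d\ge L_T(\mathbf v,\mathbf z)-u_dz_{t_\rho},\qquad 2y_p\ge L_\Pi(\mathbf w,\mathbf z)+L_\Pi(\mathbf v,\mathbf z).\tag{5}$$

Because $\bar a_{\Pi,j-1}=\max\{a_{\pi_j},\bar a_{\Pi,j}\}$, the coefficients telescope:

$$(a_{\pi_j}-\bar a_{\Pi,j})_+=\bar a_{\Pi,j-1}-\bar a_{\Pi,j}.\tag{6}$$

**Proposition 3.1.** *Under Assumption A1, inequalities (2)–(4) are valid for $\mathcal P$.*

*Proof.* We first show that, for every sequence $\Pi$, every $\mathbf a\in\mathbb R^m_+$ and every $\mathbf z\in\{0,1\}^m$,

$$L_\Pi(\mathbf a,\mathbf z)=\sum_{j=1}^{\tau}(\bar a_{\Pi,j-1}-\bar a_{\Pi,j})(1-z_{\pi_j})\le\max\{a_j:z_j=0\}.\tag{7}$$

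The equality follows from (6). The inequality is clear if all terms of the sum vanish. Otherwise, let the $k$th term be the first nonzero one. Then $z_{\pi_k}=0$ and $\bar a_{\Pi,k-1}=a_{\pi_k}$, and the sum is at most $\sum_{j\ge k}(\bar a_{\Pi,j-1}-\bar a_{\Pi,j})=a_{\pi_k}$.

Now let $(y_p,y_d,\mathbf z)\in\mathcal P$. If $\mathbf z=\mathbf 1$, then every $L$-term in (5) vanishes, and (5) follows from (1c). Otherwise, Observation 2.1 and (7) give $y_p+y_d\ge L_\Pi(\mathbf w,\mathbf z)$ and $y_p-y_d\ge L_\Pi(\mathbf v,\mathbf z)$ for every sequence $\Pi$. These two inequalities and their sum imply (5). □

### 3.2 Convex Hull of $\mathcal P$

**Theorem 3.1** (cf. [6, Theorem 3.1])**.** *Under Assumption A1,*

$$\operatorname{conv}(\mathcal P)=\big\{(y_p,y_d,\mathbf z)\in\mathbb R\times[0,u_d]\times[0,1]^m:\ \text{all inequalities (2), (3) and (4) hold}\big\}.$$

*Moreover, it suffices to use sequences $S$ with $w_{s_1}=\max_j w_j$, sequences $T$ with $v_{t_1}=\max_j v_j$, and permutations $\Pi$ of $\Omega$.*

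*Proof.* Proposition 3.1 gives the inclusion "$\subseteq$". Conversely, let $(\hat y_p,\hat y_d,\hat{\mathbf z})$ satisfy the bounds and the inequalities for the sequences named in the last sentence of the theorem.

*Step 1: Three inequalities.* Relabel $\Omega$ so that $\hat z_1\ge\cdots\ge\hat z_m$, and put $\hat z_0:=1$ and $\hat z_{m+1}:=0$. For $k=0,\dots,m$, let $\mathbf z^k$ be the incidence vector of $\{1,\dots,k\}$, and define

$$\lambda_k:=\hat z_k-\hat z_{k+1},\qquad W_k:=\max_{j>k}w_j,\qquad V_k:=\max_{j>k}v_j.$$

Then $\lambda_k\ge0$, $\sum_k\lambda_k=1$, $\sum_k\lambda_k\mathbf z^k=\hat{\mathbf z}$, $\lambda_m=\hat z_m$ and $W_m=V_m=0$. Put $W:=\sum_k\lambda_kW_k$ and $V:=\sum_k\lambda_kV_k$. For $\Pi=\{1\to\cdots\to m\}$, identity (6) and summation by parts give

$$L_\Pi(\mathbf w,\hat{\mathbf z})=W_0-\sum_{j=1}^m(W_{j-1}-W_j)\hat z_j=W,\qquad\text{and likewise}\qquad L_\Pi(\mathbf v,\hat{\mathbf z})=V.$$

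Obtain $S$ from $\Pi$ by deleting every $j$ with $w_j<W_j$. Then $\mathbf w$ is nonincreasing along $S$. A deleted index has coefficient zero and attains no tail maximum, so $w_{s_1}=W_0$ and $L_S(\mathbf w,\hat{\mathbf z})=W$. Obtain $T$ from $\Pi$ in the same way, using $\mathbf v$. Then $v_{t_1}=V_0$ and $L_T(\mathbf v,\hat{\mathbf z})=V$, and $T$ ends with $m$ because $v_m\ge0=V_m$. By (5), applied to $S$, $\Pi$ and $T$, the pair $(\hat y_p,\hat y_d)$ satisfies

$$y_p+y_d\ge W,\qquad 2y_p\ge W+V,\qquad y_p-y_d\ge V-u_d\hat z_m.\tag{8}$$

*Step 2: Four points.* Each row of Table 1 assigns a pair $(y_p,y_d)$ to every $k=0,\dots,m$. The last column gives the average of these pairs with weights $\lambda_k$.

**Table 1:** Feasible pairs $(y_p,y_d)$ for $\mathbf z^k$, and their averages.

| $i$ | Pair for $k<m$ | Pair for $k=m$ | Average $Q_i$ |
|---|---|---|---|
| 1 | $(W_k,\ 0)$ | $(0,0)$ | $(W,\ 0)$ |
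| 2 | $\big(\frac{W_k+V_k}{2},\ \frac{W_k-V_k}{2}\big)$ | $(0,0)$ | $\big(\frac{W+V}{2},\ \frac{W-V}{2}\big)$ |
| 3 | $\big(\frac{W_k+V_k}{2},\ \frac{W_k-V_k}{2}\big)$ | $(0,u_d)$ | $\big(\frac{W+V}{2},\ \frac{W-V}{2}+u_d\hat z_m\big)$ |
| 4 | $(V_k+u_d,\ u_d)$ | $(0,u_d)$ | $(V+u_d-u_d\hat z_m,\ u_d)$ |

Taking maxima in Assumption A1 gives $0\le V_k\le W_k\le V_k+2u_d$. Hence every assigned pair satisfies (1c), and the pairs for $k<m$ also satisfy $y_p+y_d\ge W_k$ and $y_p-y_d\ge V_k$. By Observation 2.1, each pair together with its vector $\mathbf z^k$ is a point of $\mathcal P$. Therefore $(Q_i,\hat{\mathbf z})\in\operatorname{conv}(\mathcal P)$ for $i=1,\dots,4$.

*Step 3: The path.* The polygonal path $Q_1Q_2Q_3Q_4$ starts at $y_d=0$ and ends at $y_d=u_d$, so it contains a point of the form $(y_p^*,\hat y_d)$. By convexity, $(y_p^*,\hat y_d,\hat{\mathbf z})\in\operatorname{conv}(\mathcal P)$.

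The last column of Table 1 shows that the three inequalities in (8) are tight on the segments $Q_1Q_2$, $Q_2Q_3$ and $Q_3Q_4$, respectively. Thus one of them is tight at $(y_p^*,\hat y_d)$. That inequality holds at $(\hat y_p,\hat y_d)$ and has a positive coefficient on $y_p$, so $\hat y_p\ge y_p^*$. By Observation 2.1, $(\hat y_p,\hat y_d,\hat{\mathbf z})\in\operatorname{conv}(\mathcal P)$. □

**Example 3.1.** Let $\mathbf w=(8,6)$, $\mathbf v=(2,4)$, $u_d=10$ and $\hat{\mathbf z}=(\frac12,\frac14)$. Step 1 gives $S=\Pi=\{1\to2\}$ and $T=\{2\}$, with inequalities

$$y_p+y_d+2z_1+6z_2\ge8,\qquad 2y_p+2z_1+10z_2\ge12,\qquad y_p-y_d+14z_2\ge4.$$

At $\hat{\mathbf z}$ these become $y_p+y_d\ge5.5$, $y_p\ge4.25$ and $y_p-y_d\ge0.5$. The path runs along the three boundary lines, through $(5.5,0)$, $(4.25,1.25)$, $(4.25,3.75)$ and $(10.5,10)$.

## 4. Separation of Inequalities (2)–(4)

In [6], inequalities (4) are separated exactly by an $O(m^7)$ dynamic program. The polymatroid viewpoint of [5] already reduces separation to sorting. Our proof yields the same reduction, and it also returns a convex combination when no inequality is violated.

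**Corollary 4.1.** *Suppose that Assumption A1 holds, and let $(\hat y_p,\hat y_d,\hat{\mathbf z})\in\mathbb R\times[0,u_d]\times[0,1]^m$. With $O(m\log m)$ arithmetic operations and comparisons, one can find an inequality of maximum violation in each of the classes (2), (3) and (4). If none is violated, then $O(m)$ further operations express the point as a convex combination of at most $m+1$ points of $\mathcal P$, whose binary parts are specified as prefixes of the sorted order.*

*Proof.* Step 1 requires one sort and one backward pass. For any sequence $\Pi'$, the function $L_{\Pi'}(\mathbf w,\cdot)$ is affine, so (7) gives

$$L_{\Pi'}(\mathbf w,\hat{\mathbf z})=\sum_k\lambda_kL_{\Pi'}(\mathbf w,\mathbf z^k)\le\sum_k\lambda_kW_k=W.$$

Likewise $L_{\Pi'}(\mathbf v,\hat{\mathbf z})\le V$. Since $\hat z_m$ is the smallest coordinate of $\hat{\mathbf z}$, the sequences of Step 1 maximize the three right-hand sides in (5).

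If (8) holds, find $i\in\{1,2,3\}$ and $\theta\in[0,1]$ with $(y_p^*,\hat y_d)=(1-\theta)Q_i+\theta Q_{i+1}$, as in Step 3. For each $k$, take the same combination of the pairs in rows $i$ and $i+1$ of Table 1, and add $\hat y_p-y_p^*$ to its first coordinate. The resulting pair is feasible with $\mathbf z^k$, because the feasible pairs for $\mathbf z^k$ form a convex set that is closed under increasing $y_p$. These $m+1$ points, with weights $\lambda_k$, average to $(\hat y_p,\hat y_d,\hat{\mathbf z})$. □

## 5. Concluding Remarks and Future Directions

Apart from nonnegativity, Assumption A1 is only a normalization. Given any $\mathbf w,\mathbf v\ge\mathbf 0$, put $w_j':=\max\{w_j,v_j\}$ and $v_j':=\max\{v_j,w_j-2u_d\}$. The new data satisfy Assumption A1. The bounds (1c) give $y_p-y_d\le y_p+y_d\le y_p-y_d+2u_d$, so by Observation 2.1 the new data define the same set $\mathcal P$. Hence Theorem 3.1, applied to $\mathbf w'$ and $\mathbf v'$, describes $\operatorname{conv}(\mathcal P)$ for all nonnegative data.

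We have not treated negative data or an additional cardinality or knapsack constraint on $\mathbf z$. Both extensions are proposed in [6], and it would be interesting to know whether a similarly direct construction applies to them.
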